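# A Short Convergence Analysis of Gradient Descent for Eigenvector Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Xu, Cao and Gao that Riemannian gradient descent finds a leading eigenvector at the global rate $O(\min\{(\lambda_1/\Delta_p)^2\log\frac1\epsilon,\frac1\epsilon\})$, where $\Delta_p$ is the gap between the two largest distinct eigenvalues. After rescaling, the iterates are exactly those of Euclidean gradient descent on a convex quadratic, with modified step-sizes. One contraction estimate then settles both the constant and the diminishing schedule. The conclusions hold with probability one and for wider ranges of step-sizes. The same identity also gives a gap-free $O(1/\epsilon)$ bound for the objective.

## 1 Introduction

Principal component analysis and spectral clustering both call for leading eigenvectors of a real symmetric matrix $\mathbf A\in\mathbb R^{n\times n}$. These are the solutions of

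$$\min_{\|\mathbf x\|=1} f(\mathbf x)=-\mathbf x^\top\mathbf A\mathbf x. \tag{1}$$

Riemannian gradient descent with step-sizes $\alpha_t>0$ computes

$$\mathbf x_t=\frac{\mathbf x_{t-1}-\alpha_t\tilde\nabla f(\mathbf x_{t-1})}{\|\mathbf x_{t-1}-\alpha_t\tilde\nabla f(\mathbf x_{t-1})\|},\qquad \tilde\nabla f(\mathbf x)=-(\mathbf I-\mathbf x\mathbf x^\top)\mathbf A\mathbf x. \tag{2}$$

Although (1) is not geodesically convex, Theorem 1 of [Xu *et al.*, 2018] shows that (2) converges from a random start. The rate is linear for constant step-sizes and $O(1/\epsilon)$ for step-sizes $c/(\tau+t)$.

That proof estimates the numerator and the denominator of (2) separately, and balances the two effects in a logarithmic potential. It uses four lemmas: a lower bound on the objective error, an upper bound on the gradient, inequalities for the logarithm, and a singular value bound from random matrix theory. It also imports a lemma on perturbed recursions.

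We avoid this balance by scaling each iterate so that its component in the leading eigenspace has length one. The denominator drops out, and all the nonlinearity moves into a single scalar with obvious upper and lower bounds. Our contributions are as follows:

- Both parts of the theorem follow from one identity and one norm bound. No result beyond the spectral theorem and elementary calculus is used.
- The condition "sufficiently large $c,\tau$" becomes $c\ge1/(2\Delta_p)$ with any $\tau>0$, and this threshold is sharp.
- One further application of Jensen's inequality gives the $O(1/\epsilon)$ rate for the objective, with a constant independent of the gap.

## 2 Related Work

Earlier analyses of (2) fall into two groups. The first proves a descent inequality for a potential. It includes [Xu *et al.*, 2018], where diminishing step-sizes are handled through Lemma D.1 of [Balsubramani *et al.*, 2013]. For steps along geodesics, [Alimisis *et al.*, 2021; Alimisis and Vandereycken, 2022] derive rates from smoothness, quadratic growth and weak quasi-convexity. We need none of these properties.

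The second group is closer to the power method, whose classical analysis contracts the tangent of the error angle [Golub and Van Loan, 1996]. Ding et al. improved the gap dependence from quadratic to linear by a reduction and chaining argument [Ding *et al.*, 2020].

The closest work is [Xu and Li, 2021]. It treats any symmetric matrix with a constant step $\alpha\le1/(\lambda_1-\lambda_n)$, using products of the factors $h_t(\lambda)=1+\alpha(\lambda-\mathbf x_t^\top\mathbf A\mathbf x_t)$. The eigenvalues of our iteration matrix are the ratios $h_t(\lambda_i)/h_t(\lambda_1)$. For constant steps, therefore, the underlying contraction and the improved linear rate are not ours. Our simplification is to read these ratios as a change of step-size, after which one estimate serves both schedules. Xu and Li also obtain a gap-free rate $O(\frac1\epsilon\log\frac n\epsilon)$, by a separate case analysis with an auxiliary polynomial. Theorem 2 replaces that argument by a few lines and removes the factor $\log\frac1\epsilon$.

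Recently, [Lu *et al.*, 2026] treated constant steps up to $2/(\lambda_1-\lambda_n)$, and related larger steps to natural gradient descent for a convex function on the simplex. To our knowledge, none of these last three papers treats the schedule $c/(\tau+t)$.

Two further ideas have precedents. Comparing an eigensolver with a linear solver for $(\lambda_1\mathbf I-\mathbf A)\mathbf x=\mathbf 0$ is familiar in numerical linear algebra [Knyazev, 2001]. Gap-free bounds of order $(\log n)/T$ for the power method go back to [Kuczyński and Woźniakowski, 1992]; our proof of the analogue uses the standard exponential-moment form of Jensen's inequality.

## 3 Analysis of Gradient Descent

We fix notation, state the results and one lemma, and then give the proofs.

### 3.1 Notions and Notations

Let $\lambda_1\ge\dots\ge\lambda_n$ be the eigenvalues of $\mathbf A$, with orthonormal eigenvectors $\mathbf v_1,\dots,\mathbf v_n$. Let $p$ be the multiplicity of $\lambda_1$. We assume $p<n$, since otherwise every unit vector solves (1). Put

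$$\mathbf V_p=[\mathbf v_1,\dots,\mathbf v_p],\qquad \Delta_p=\lambda_1-\lambda_{p+1},\qquad L=\lambda_1-\lambda_n,\qquad \mathbf B=\lambda_1\mathbf I-\mathbf A.$$

Then $\ker\mathbf B=\operatorname{span}(\mathbf V_p)$. On the invariant subspace $(\ker\mathbf B)^\perp$, the eigenvalues of $\mathbf B$ lie in $[\Delta_p,L]$.

As in [Xu *et al.*, 2018], the error of a unit vector is measured by

$$\psi(\mathbf x)=-2\log\|\mathbf V_p^\top\mathbf x\|,$$

and we write $\psi_0=\psi(\mathbf x_0)$. Norms are Euclidean or spectral. The update (2) is always defined, because $\tilde\nabla f(\mathbf x)\perp\mathbf x$.

### 3.2 Main Results

**Theorem 1.** *Let $\mathbf x_0=\mathbf y/\|\mathbf y\|$ with $\mathbf y\sim\mathcal N(\mathbf 0,\mathbf I)$. With probability one, under either schedule below, $\mathbf x_t$ converges to a unit vector $\mathbf v\in\operatorname{span}(\mathbf V_p)$, and the stated bound holds for every $\epsilon\in(0,1)$.*

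- *I) For a constant step-size $\alpha\le1/L$, we have $\psi(\mathbf x_T)<\epsilon$ whenever*
$$T>\frac{1+\psi_0}{\alpha\Delta_p}\log\frac{\psi_0}{\epsilon}. \tag{3}$$
*If $\lambda_1=\|\mathbf A\|$, this covers every $\alpha<\frac{\Delta_p}{2\lambda_1^2(1+\alpha\Delta_p)}$. For such $\alpha$ of order $\Delta_p/\lambda_1^2$, it gives $T=O((\frac{\lambda_1}{\Delta_p})^2\log\frac{\psi_0}{\epsilon})$.*
- *II) For $\alpha_t=\frac c{\tau+t}$ with $c\ge\frac1{2\Delta_p}$ and $\tau>0$, we have $\psi(\mathbf x_T)=O(T^{-2c\Delta_p})$. In particular, $\psi(\mathbf x_T)<\epsilon$ after $T=O(1/\epsilon)$ iterations.*

Taking the better schedule gives the rate in the abstract.

Part I makes explicit three conventions of the original proof. That proof uses $|\lambda_i|\le\lambda_1$ to bound the gradient, takes $\alpha$ of order $\Delta_p/\lambda_1^2$, and absorbs $1+\psi_0$ into the $O(\cdot)$. Its explicit iteration count is (3) multiplied by $1+\alpha\Delta_p$, so nothing is lost here. Section 4 shows that the original statement fails without these conventions. In part II, as in the original, the constant depends on $\mathbf A$, $\mathbf x_0$, $c$ and $\tau$.

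The next result is a supplement and is not needed for Theorem 1.

**Theorem 2.** *If $\psi_0<\infty$ and all $\alpha_t\le1/L$, then for every $T\ge1$,*
$$\lambda_1-\mathbf x_T^\top\mathbf A\mathbf x_T\le\frac{\psi_0}{\alpha_1+\dots+\alpha_T}.$$

Both theorems rest on the following identity, valid for all positive step-sizes.

**Lemma 3.** *Let $\mathbf x_0$ be a positive multiple of $\mathbf v+\mathbf w_0$, where $\mathbf v\in\ker\mathbf B$ is a unit vector and $\mathbf w_0\perp\ker\mathbf B$. Then*

$$\mathbf x_t=\frac{\mathbf v+\mathbf w_t}{\|\mathbf v+\mathbf w_t\|},\quad\text{where}\quad \mathbf w_t=(\mathbf I-\beta_t\mathbf B)\mathbf w_{t-1},\qquad \frac1{\beta_t}=\frac1{\alpha_t}+\mathbf x_{t-1}^\top\mathbf B\mathbf x_{t-1}.$$

#### Proof of Theorem 1

Almost surely $\mathbf V_p^\top\mathbf y\ne\mathbf 0$, so Lemma 3 applies. Since $\mathbf w_t\perp\ker\mathbf B$ and $\mathbf 0\preceq\mathbf B\preceq L\mathbf I$,

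$$\psi(\mathbf x_t)=\log(1+\|\mathbf w_t\|^2),\qquad \frac{\alpha_t}{1+\alpha_tL}\le\beta_t\le\alpha_t. \tag{4}$$

Suppose that $\alpha_t\le1/L$ for all $t>s$. For these $t$, the eigenvalues of $\mathbf I-\beta_t\mathbf B$ on $(\ker\mathbf B)^\perp$ lie in $[0,1-\beta_t\Delta_p]$. Hence, for $T\ge s$,

$$\|\mathbf w_T\|^2\le\|\mathbf w_s\|^2\exp\Big(-2\Delta_p\sum_{t=s+1}^T\beta_t\Big). \tag{5}$$

It remains to insert the two schedules.

I) Here $s=0$ and $\beta_t\ge\alpha/2$, so (5) gives

$$e^{\psi(\mathbf x_T)}-1\le(e^{\psi_0}-1)\,e^{-\alpha\Delta_pT}.$$

If $\psi_0<\epsilon$, every $T$ works. Otherwise $\psi(\mathbf x_T)<\epsilon$ once $\alpha\Delta_pT$ exceeds

$$\log\frac{e^{\psi_0}-1}{e^\epsilon-1}=\int_\epsilon^{\psi_0}\Big(1+\frac1{e^u-1}\Big)du\le\int_\epsilon^{\psi_0}\frac{1+u}{u}\,du\le(1+\psi_0)\log\frac{\psi_0}\epsilon. \tag{6}$$

This proves (3). To check the step-size range, let $\lambda_1=\|\mathbf A\|$, so that $\Delta_p\le L\le2\lambda_1$. Any $\alpha>1/L$ has $2\alpha\lambda_1>1$, and thus $2\alpha\lambda_1^2(1+\alpha\Delta_p)>\lambda_1+\Delta_p/2\ge\Delta_p$. So it lies outside the stated range.

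II) Take an integer $s\ge0$ with $\tau+s\ge cL$, and put $\sigma=\tau+cL+1$. By (4), $\beta_t\ge c/(\sigma+t-1)$, so the sum in (5) is at least $c\log\frac{\sigma+T}{\sigma+s}$. Therefore

$$\psi(\mathbf x_T)\le\|\mathbf w_T\|^2\le\|\mathbf w_s\|^2\Big(\frac{\sigma+s}{\sigma+T}\Big)^{2c\Delta_p}. \tag{7}$$

In both cases $\mathbf w_t\to\mathbf 0$, and so $\mathbf x_t\to\mathbf v$. ∎

**Remark.** Lemma 3 says that $\mathbf z_t=\mathbf v+\mathbf w_t$ performs Euclidean gradient descent on the convex function $\frac12\mathbf z^\top\mathbf B\mathbf z$, with step-sizes $\beta_t$. Because this is exact, (5) has no additive error term. Such a term is what requires a recursion lemma in the original part II.

The dependence on the initial overlap $\|\mathbf V_p^\top\mathbf x_0\|$ remains logarithmic in both parts. In part I, evaluating the second integral in (6) shows that $\psi_0$ even enters additively: $T>(\psi_0+\log\frac{\psi_0}\epsilon)/(\alpha\Delta_p)$ suffices. In part II, take $\tau\ge cL$ and $2c\Delta_p\ge1+\psi_0$; the original proof also requires the latter. Then (7) with $s=0$ gives $\psi(\mathbf x_T)\le e^{\psi_0}(\epsilon/e)^{1+\psi_0}<\epsilon$ for all $T\ge e\sigma/\epsilon$.

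Finally, $\psi_0\le\log(8n/\delta^3)$ with probability at least $1-\delta$. Indeed, each of the events $\|\mathbf y\|^2>2n/\delta$ and $|\mathbf v_1^\top\mathbf y|<\delta/2$ has probability at most $\delta/2$. The first bound is Markov's inequality, and the second holds because the standard normal density is below $1/2$.

#### Proof of Theorem 2

Put $b_i=\lambda_1-\lambda_i$, $\mathbf z_t=\mathbf v+\mathbf w_t$ and $S=\sum_{t=1}^T\beta_t$. By Lemma 3, step $t$ multiplies $\mathbf v_i^\top\mathbf z_{t-1}$ by $1-\beta_tb_i\in[0,e^{-\beta_tb_i}]$. Since $\|\mathbf z_T\|\ge1$, we get $|\mathbf v_i^\top\mathbf x_T|\le e^{-Sb_i}|\mathbf v_i^\top\mathbf z_0|$. Jensen's inequality with weights $(\mathbf v_i^\top\mathbf x_T)^2$ now gives

$$\exp(2S\,\mathbf x_T^\top\mathbf B\mathbf x_T)\le\sum_i(\mathbf v_i^\top\mathbf x_T)^2e^{2Sb_i}\le\|\mathbf z_0\|^2=e^{\psi_0}.$$

Take logarithms and use $2S\ge\sum_{t=1}^T\alpha_t$, which follows from (4). ∎

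#### Proof of Lemma 3

For a unit vector $\mathbf x$, we have $\tilde\nabla f(\mathbf x)=(\mathbf I-\mathbf x\mathbf x^\top)\mathbf B\mathbf x$. With $\mathbf x=\mathbf x_{t-1}$, the numerator of (2) is therefore

$$(1+\alpha_t\,\mathbf x^\top\mathbf B\mathbf x)\,\mathbf x-\alpha_t\mathbf B\mathbf x=\frac{\alpha_t}{\beta_t}(\mathbf I-\beta_t\mathbf B)\mathbf x.$$

Here $\alpha_t/\beta_t\ge1$, and $\mathbf B\mathbf v=\mathbf 0$. By induction, $\mathbf x_t$ is a positive multiple of $(\mathbf I-\beta_t\mathbf B)(\mathbf v+\mathbf w_{t-1})=\mathbf v+\mathbf w_t$. ∎

## 4 Examples

Since Lemma 3 is exact, the hypotheses of Theorem 1 can be tested by hand. None of this section is used in the proofs above.

**The original step-size range needs a restriction on $\lambda_n$.** Take $\mathbf A=\operatorname{diag}(1,0,-11)$ and $\alpha=1/4$, which satisfies $\alpha<\Delta_p/(2\lambda_1^2(1+\alpha\Delta_p))=2/5$. Step $t$ multiplies the third coordinate of $\mathbf w_{t-1}$ by $1-12\beta_t$. This factor is a real-analytic function of $\mathbf x_0$ on the sphere and equals $-2$ at $\mathbf x_0=\mathbf v_1$, so it vanishes only on a null set. Almost surely, then, the third coordinate is never zero.

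If $\psi(\mathbf x_t)\to0$, then $\beta_t\to1/4$ and the factor tends to $-2$, contradicting $\mathbf w_t\to\mathbf 0$. So convergence fails almost surely. In contrast, the condition $\alpha\le1/L$ works for every symmetric matrix.

**The count in part I must depend on $\alpha$ and $\psi_0$.** Take $\mathbf A=\operatorname{diag}(1,0,\dots,0)$, so that $\lambda_1/\Delta_p=1$. Every step-size in the original range is below $1/2$, and

$$\|\mathbf w_T\|^2\ge(1-\alpha)^{2T}(e^{\psi_0}-1).$$

For large $\psi_0$, reaching $\psi(\mathbf x_T)<1/2$ thus takes $\Omega(\psi_0/\alpha)$ iterations. Since $\psi_0\to\infty$ in probability as $n\to\infty$, a bound $O(\log\psi_0)$ with an absolute constant is impossible.

**The threshold in part II is sharp.** Let $\mathbf A$ be arbitrary and $c<1/(2\Delta_p)$. Since $\beta_t\le\alpha_t$, almost surely

$$\|\mathbf w_T\|\ge|\mathbf v_{p+1}^\top\mathbf w_0|\prod_{t=1}^T\Big(1-\frac{c\Delta_p}{\tau+t}\Big)=\Omega(T^{-c\Delta_p}).$$

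Hence $\psi(\mathbf x_T)=\Omega(T^{-2c\Delta_p})$, which is not $O(1/T)$.

## 5 Conclusion

Up to scaling, gradient descent for the leading eigenvector is gradient descent on a convex quadratic, with each reciprocal step-size increased by the current objective error. Both parts of the theorem of Xu, Cao and Gao follow by summing the modified step-sizes, and a gap-free bound follows from Jensen's inequality. The argument relies on the Rayleigh quotient being a scalar. For several eigenvectors it becomes a matrix, and we do not know whether an equally short proof exists in that setting.

## References

[Alimisis *et al.*, 2021] F. Alimisis, P. Davies, B. Vandereycken, and D. Alistarh. Distributed principal component analysis with limited communication. arXiv:2110.14391, 2021.

[Alimisis and Vandereycken, 2022] F. Alimisis and B. Vandereycken. Geodesic convexity of the symmetric eigenvalue problem and convergence of Riemannian steepest descent. arXiv:2209.03480, 2022.

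[Balsubramani *et al.*, 2013] A. Balsubramani, S. Dasgupta, and Y. Freund. The fast convergence of incremental PCA. In *NIPS*, pages 3174–3182, 2013.

[Ding *et al.*, 2020] Q. Ding, K. Zhou, and J. Cheng. Tight convergence rate of gradient descent for eigenvalue computation. In *IJCAI*, pages 3276–3282, 2020.

[Golub and Van Loan, 1996] G. H. Golub and C. F. Van Loan. *Matrix Computations*, 3rd edition. Johns Hopkins University Press, 1996.

[Knyazev, 2001] A. V. Knyazev. Toward the optimal preconditioned eigensolver: Locally optimal block preconditioned conjugate gradient method. *SIAM J. Sci. Comput.*, 23(2):517–541, 2001.

[Kuczyński and Woźniakowski, 1992] J. Kuczyński and H. Woźniakowski. Estimating the largest eigenvalue by the power and Lanczos algorithms with a random start. *SIAM J. Matrix Anal. Appl.*, 13(4):1094–1122, 1992.

[Lu *et al.*, 2026] Q. Lu, J. Diakonikolas, and P. Wang. Parameter-free Riemannian gradient methods for computing both extremal eigenvectors. arXiv:2612.34026, 2026.

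[Xu *et al.*, 2018] Z. Xu, X. Cao, and X. Gao. Convergence analysis of gradient descent for eigenvector computation. In *IJCAI*, 2018.

[Xu and Li, 2021] Z. Xu and P. Li. A comprehensively tight analysis of gradient descent for PCA. In *NeurIPS*, 2021.
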